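# One Parameter per Logit: The Cost of Exact Context Consolidation in Generic Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a context can be written into a Transformer's feed-forward networks (FFNs). Zhang et al. (2026) prove that $n$ added channels reproduce it on $n$ nondegenerate prediction states. Their construction treats the required corrections as arbitrary vectors, although all of them come from one context. We show that, for exact matching, this structure saves at most a factor of four.

We study dense softmax–SwiGLU Transformers with width $d$, $H$ heads, $L$ layers and weights outside a null set. Updates preserve the depth, the embeddings and the first attention sublayer. Take any nonempty context, even one token, and any $n$ distinct queries that do not begin with it. Suppose the vocabulary has more than $d$ tokens and each prompted sequence has length at least $2+d/H$. Then matching the $n$ next-token distributions requires at least $n/4$ channels, however they are spread over the layers.

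More generally, the optimal cost is exactly one number per independent logit difference, where cost counts trained parameters plus modified gate entries in the update's starting layer. Below $n/(6L)$ channels, or $n/4$ for a last-layer expansion, the error has a positive, non-explicit floor at all weight magnitudes. The proofs use the transcendence theory of the exponential function.

## 1 Introduction

A short instruction can change a language model's predictions on an unlimited number of later inputs. Keeping the instruction in the attention cache is an exact and compact way to store all of these changes. Memory consolidation tries to store them in the weights instead, and one may hope that this can be equally compact.

Zhang et al. (2026) study consolidation through Cortex, which trains low-rank FFN increments (*Synaptic* updates) or new FFN channels (*Structural* updates). Their Theorem A.2 and Corollary A.3 show that $n$ new channels in the last layer can match a teacher on $n$ states. This guarantee never uses the fact that the teacher is the same model with a context. It leaves room for a much stronger theorem, in which the width depends on the context and barely on $n$.

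The usual capacity lower bounds cannot exclude such a theorem, because they count the degrees of freedom of the targets. Here the targets have none. The base weights and the context determine them, and the student may use both.

We prove that the targets are nevertheless as expensive to match exactly as arbitrary ones. A Transformer evaluates exponentials in $2L$ successive levels, alternating between attention scores and FFN gates. The student's frozen first attention sublayer does not see the context, so the student falls behind the teacher, and it has no spare level in which to catch up. A theorem of Ax (1971) rules out accidental identities that might help it.

Our **contributions** hold for almost every weight vector of the architecture in §2, and for updates that preserve its depth, embeddings and first attention sublayer.

**1)** We prove a lower bound for matching selected logit differences on a finite set of queries, and we attain it exactly when the prompted sequences are long enough (Theorem 3.1).

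**2)** We extend the bound to sequences of updates whose error tends to zero, with no bound on the weights. This loses a factor of at most $2L-1$, and nothing for last-layer updates (Theorem 3.2).

**3)** We deduce that the width guarantee of Zhang et al. is optimal up to a factor of four for every nonempty context, on queries that do not begin with it (Corollary 3.3, under the vocabulary and length conditions above).

## 2 Problem Formulation

**Notation.** A *word* is a nonempty finite sequence over the vocabulary $\mathcal V$ whose first two tokens differ, if it has two. A dedicated start token ensures this. We write $s'\preceq s$ when $s'$ is a nonempty prefix of $s$, possibly $s$ itself.

**Base model.** The model has $L$ layers, width $d\ge2$, FFN width $f>d$, and $H$ heads of dimension $a$, with $a\le d\le Ha$. Its normalization is
$$N(w)=w\big/\sqrt{\varepsilon+\|w\|^2/d},\qquad\varepsilon>0,$$
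with gains absorbed into the adjacent matrices. Positions enter through fixed, pairwise distinct, invertible $a\times a$ matrices $R_0,R_1,\dots$, as in standard rotary encoding.

Let $x^0(s)$ be the embedding of the last token of $s$. With layer indices on the weights suppressed, layer $\ell$ computes
$$
\begin{aligned}
y(s)&=N(x^{\ell-1}(s)),& z_h(s,s')&=\langle Q_hy(s),R_{|s|-|s'|}K_hy(s')\rangle,\\
\alpha_h(s,\cdot)&=\operatorname{softmax}_{s'\preceq s}z_h(s,s'),& o(s)&=\Big(\sum_{s'\preceq s}\alpha_h(s,s')V_hy(s')\Big)_{h\le H},\\
v(s)&=x^{\ell-1}(s)+O\,o(s),& u(s)&=N(v(s)),\\
\phi(s)&=(Uu(s))\odot\operatorname{SiLU}(Gu(s)),& x^\ell(s)&=v(s)+D\phi(s).
\end{aligned}
$$
Heads may share key and value matrices. The logits are $WN(x^L(s))$. The vector $\theta$ collects the embeddings and all weight matrices.

**Consolidation tasks.** A *task* is a list of triples $(s_i,t_i,\mathcal K_i)$ for $1\le i\le n$, subject to three conditions:

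- The student words $s_i$ are distinct, and so are the teacher words $t_i$.
- No $t_i$ is a prefix of any $s_j$.
- $\mathcal K_i\subseteq\mathcal V$ contains $m_i+1\ge2$ tokens.

A student *solves* the task if, for each $i$, its logit differences within $\mathcal K_i$ on $s_i$ equal those of the base model on $t_i$. We measure differences against one fixed token of $\mathcal K_i$. Taking $\mathcal K_i=\mathcal V$ asks for the full next-token distribution, and taking $m_i=1$ asks for a single margin.

The main example is $s_i=Bq_i$ and $t_i=BCq_i$. Here $B$ is a fixed scaffold word of length at least two, $C$ is a nonempty context, and the $q_i$ are distinct queries that do not begin with $C$.

**Update schemes.** A *scheme* starting at layer $\ell_0$ is an $L$-layer student that agrees with the base model through the computation of $u$ in layer $\ell_0$. From there on, its FFN widths are arbitrary. Each later weight, including attention and output weights, is a polynomial with rational coefficients in $\theta$ and a trainable vector $\psi\in\mathbb R^p$. Both the scheme and $\psi$ may be chosen after seeing $\theta$ and the task.

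Let $p_0$ be the number of entries of the student's gate matrix in layer $\ell_0$ that are neither rational constants nor entries of that layer's original gate matrix. The *cost* of the scheme is $p+p_0$.

Both Cortex updates are schemes with $\ell_0=1$:

| Update | $p$ | $p_0$ |
|---|---|---|
| Structural, $k_\ell$ new channels in layer $\ell$ | $3d\sum_\ell k_\ell$ | $dk_1$ |
| Synaptic, rank $r$ on $G,U,D$ in every layer | $3rL(d+f)$ | at most $df$ |

## 3 The Cost of Exact Consolidation

### 3.1 How Much to Write: One Number per Logit

For a task, put
$$
\mu^*=\sum_i\min\{m_i,d\},\qquad
\mu=\begin{cases}\mu^*,&\ell_0=L,\\[2pt] \sum_i\min\{m_i,\ d,\ H(|t_i|-2)_+\},&\ell_0<L.\end{cases}
$$
Thus $\mu^*$ counts the independent logit differences requested. We have $\mu=\mu^*$ whenever $|t_i|\ge2+\min\{m_i,d\}/H$ for every $i$. For a single margin, three tokens suffice.

**Theorem 3.1 (Exact cost).** *There is a Lebesgue-null set of weights, depending only on the architecture, outside which the following hold for every task.*

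*(a) Every scheme that solves the task for some $\psi$ has $p+p_0\ge\mu$.*

*(b) Some last-layer FFN expansion solves the task with $p=\mu^*$ and $p_0=0$.*

Part (a) is proved in Appendix B.3. Part (b) uses the following result.

**Interpolation fact** (Zhang et al., 2026, Theorem A.2 and its proof). *If $u_1,\dots,u_n\in\mathbb R^d$ are nonzero and $u_i\ne\pm u_j$ for $i\ne j$, then there are $n$ SwiGLU channels whose $n\times n$ feature matrix on these inputs is invertible.*

*Proof of (b).* By Lemma A.1, the fact applies to the last-layer inputs $u(s_i)$. Invertibility is an open condition, so the new gate and up weights can be taken rational. The map from the new down projection $D_s\in\mathbb R^{d\times n}$ to the $n$ final states is then an affine bijection. Choose $D_s$ to produce the teacher's final states.

Let $W_i$ be the $m_i\times d$ matrix of row differences of $W$ for $\mathcal K_i$. It has full rank for almost every $\theta$, so matching $\min\{m_i,d\}$ independent rows matches all its rows. The Jacobian $N'$ is everywhere invertible. Hence the map from $D_s$ to these $\mu^*$ differences is a submersion.

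Choose $\mu^*$ entries of $D_s$ with a nonzero Jacobian minor. By the implicit function theorem, a solution persists when the other entries are moved to nearby rationals. Train only the chosen entries. ∎

The construction in (b) works for arbitrary target states. So when $\mu=\mu^*$, knowing that the targets come from a context does not lower the cost at all.

### 3.2 What Large Weights Allow: An Error Floor

A target that cannot be attained might still be approached as the weights diverge. The next theorem limits this possibility.

**Theorem 3.2 (Error floor).** *For $\theta$ outside the same null set, consider any task and scheme with*
$$p_0+\bigl(2(L-\ell_0)+1\bigr)p<\mu .$$
*There is an $\eta>0$ such that, for every $\psi\in\mathbb R^p$, some requested logit difference is wrong by at least $\eta$.*

The proof is in Appendix B.4. The constant $\eta$ depends on $\theta$, the task and the scheme, and we do not estimate it.

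### 3.3 Where to Write: Structural and Synaptic Updates

**Corollary 3.3.** *Let $\theta$ lie outside the null set, let $|\mathcal V|>d$, and consider a task that asks for $n$ full next-token distributions.*

*(a) A last-layer Structural expansion with $n$ channels solves it. With fewer than $n/4$ channels, the error has a positive floor.*

*Suppose also that $|t_i|\ge2+d/H$ for every $i$.*

*(b) A Structural expansion with $k=\sum_\ell k_\ell$ channels can solve it only if $n\le3k+k_1\le4k$. If $k<n/(6L)$, the error has a positive floor.*

*(c) A rank-$r$ Synaptic update can solve it only if $n\le f+3rL(1+f/d)$.*

*Proof.* In each case $\mu=nd$. The upper bound in (a) is the construction above. For the lower bound, take $\ell_0=L$, $p=3dk_L$ and $p_0=dk_L$ in Theorem 3.2. For (b) and (c), substitute the table in §2 into the two theorems, noting that $k_1+3(2L-1)k\le6Lk$. ∎

For example, take a one-token context and a query length $T\ge d/H$. At least half of the $|\mathcal V|^T$ queries of that length do not begin with the context. Exact consolidation on all of them therefore needs between $|\mathcal V|^T/8$ and $|\mathcal V|^T$ channels. Keeping the token in the cache takes at most $2LHa$ numbers.

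## 4 Related Work

**From context to weights.** Dherin et al. (2025) and Goldwaser et al. (2025) give exact weight patches that are recomputed for each input. Mazzawi et al. (2025) aggregate such patches by least squares. Chen et al. (2024) obtain an exact, fixed conversion for linearized attention. Zhang et al. (2026) give the finite-set guarantee whose optimality we determine.

**Obstructions to fixed updates.** Huang, Chlon and Chlon (2026) show that a nonconstant softmax head has no fixed affine representation over all real query vectors. Chlon and Huang (2026) describe the residual left when a query-dependent cache write is frozen. Our bounds count parameters on a finite set of token sequences, and they allow nonlinear expansions of any width.

**Interpolation capacity.** Parameter-counting lower bounds, such as those of Sontag (1997) and Madden and Thrampoulidis (2024), concern arbitrary or generic labels. They do not apply to one target computed from the student's own frozen weights.

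**Proof techniques.** Lemma A.3 is the central step of Ax's (1971) proof. Kirby (2010) supplies the derivations needed to apply it to real numbers, and Bays, Kirby and Wilkie (2010) use generic real parameters in a related way. Marcotte and Bruna (2026) use Ax's theorem in proving an interpolation theorem for self-attention. Lemma A.1 follows the analytic-witness method of Nikolaou et al. (2025). Ordering exponentials by nesting depth goes back to Liouville, and the count in Appendix B.4 resembles the valuation inequality of Wilkie (1996). Our contribution is the rank bound for a Transformer's nested exponentials and the level-by-level comparison of teacher and student.

## 5 Conclusion and Future Work

For the generic Transformers and updates studied here, exact consolidation on sufficiently long sequences costs as much as storing the requested logit differences in a table. No choice of context makes it cheaper.

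The results do not bound task-level consolidation rates, and they are consistent with the good approximate performance of small Cortex updates. They hold almost surely after an arbitrarily small Gaussian perturbation of a checkpoint, but they do not certify a particular floating-point checkpoint. Estimating the error floor remains open. So do mixture-of-experts backbones and updates that add layers or change the first attention sublayer.

## References

- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- M. Bays, J. Kirby, A. J. Wilkie. A Schanuel property for exponentially transcendental powers. *Bull. London Math. Soc.* 42, 2010.
- B. K. Chen et al. Exact conversion of in-context learning to model weights in linearized-attention transformers. ICML, 2024.
- L. Chlon, J. Huang. When thoughts become memory: Unifying in-context learning and fine-tuning. arXiv:2610.29419, 2026.
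- B. Dherin et al. Learning without training: The implicit dynamics of in-context learning. arXiv:2507.16003, 2025.
- L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.* 56, 1997.
- L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential series. *Ann. Pure Appl. Logic* 111, 2001.
- A. Goldwaser, M. Munn, J. Gonzalvo, B. Dherin. Equivalence of context and parameter updates in modern transformer blocks. arXiv:2511.17864, 2025.
- J. Huang, M. Chlon, L. Chlon. RoPE attention is an exact forward-pass gradient step with softmax intact. arXiv:2609.06685, 2026.
- J. Kirby. Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42, 2010. arXiv:0810.4285.
- L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM J. Math. Data Sci.* 6, 2024.
- S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
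- H. Mazzawi et al. Transmuting prompts into weights. arXiv:2510.08734, 2025.
- G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.
- M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 1976.
- E. D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation* 9, 1997.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- J. Zhang et al. Cortex: Consolidating context into parametric memory. arXiv:2610.20399, 2026.

## A Generic weights and independent exponentials

### A.1 Generic weights

An *exponential derivation* is a derivation $\partial:\mathbb R\to\mathbb R$ satisfying $\partial e^x=e^x\partial x$. No continuity is required. For $X\subseteq\mathbb R$, let $\operatorname{cl}(X)$ be the common kernel of the exponential derivations that vanish on $X$. It is a field, closed under $\exp$ and relatively algebraically closed in $\mathbb R$.

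Kirby (2010, Theorem 1.1 and Remark 3.4) shows that $\operatorname{cl}(X)$ consists of the coordinates of nonsingular solutions of square systems of exponential-polynomial equations with parameters in $X$. In particular, it is countable when $X$ is.

Let $\mathbb K$ be the closure of $\varepsilon$ and the entries of all $R_j$. Consider the set of $\theta$ with $\theta_i\in\operatorname{cl}(\mathbb K\cup\{\theta_j:j\ne i\})$. It is a countable union of projections of $\sigma$-compact sets, hence Borel. Its sections in direction $i$ are countable, so it is null. We discard these sets.

For the remaining $\theta$, there are exponential derivations $\partial_i$ that vanish on $\mathbb K$ and satisfy $\partial_i\theta_j=\delta_{ij}$. Applying them to a polynomial relation of least degree gives the following property.

> **(G)** Any group of weights is algebraically independent over the closure of $\mathbb K$ and the other weights. That closure contains every quantity computed without the group.

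Every quantity in the base model is real analytic in $\theta$. A nonvanishing condition or a rank lower bound therefore holds almost everywhere if it holds at one *witness* $\theta$. We impose only countably many such conditions, so one null set serves all tasks and schemes.

### A.2 Distinct states and their normalizers

**Lemma A.1.** *For almost every $\theta$, in every layer and for all words $s\ne s'$, the vectors $o(s),v(s),\phi(s)$ are nonzero, $v(s)\ne\pm v(s')$, and $x^\ell(s)\ne\pm x^\ell(s')$. The claims for $v$ also hold for $u$.*

*Proof.* The last sentence holds because $N$ is odd and injective. Set all embeddings to $e_1$ and all $O,D$ to zero. With suitable $V_h,U,G$, this witnesses the nonvanishing claims and the claims with a minus sign.

For the plus sign, set every $D$, and every $O$ after the first, to zero. It now suffices to distinguish the first-layer vectors $v(s)$ and $v(s')$. If the last tokens differ, take $O=0$ and distinct embeddings.

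Otherwise fix a token $\tau$. Embed it as $e_1$ and all other tokens as $e_2$. In one head, we can make the final query any vector $\xi$, the key of $\tau$ any vector $\kappa$, and all other keys zero. We can also make $v-x^0$ equal to $e_1$ times that head's attention mass on $\tau$. Let $I_\tau(s)$ be the set of distances from the end of $s$ at which $\tau$ occurs. The mass is
$$\frac{\Sigma(s)}{\Sigma(s)+b(s)},\qquad \Sigma(s)=\sum_{j\in I_\tau(s)}e^{\langle\xi,R_j\kappa\rangle},\qquad b(s)=|s|-|I_\tau(s)|.$$

Every word of length at least two has $b>0$. If one word has length one, take $\tau$ to be its token, so that only that word has mass $1$.

In the remaining case, choose $\tau$ with $I_\tau(s)\ne I_\tau(s')$. Equal masses for all $\xi,\kappa$ would give $\Sigma(s)/b(s)=\Sigma(s')/b(s')$ identically. This is impossible, because exponentials of distinct bilinear forms are linearly independent. ∎

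**Lemma A.2.** *Fix a layer and a finite set of words. Let $(w_s,M)$ be either $(v(s),O)$ or $(x^\ell(s),D)$. Let $F$ be the closure of $\mathbb K$ and the weights used before $M$, and put $r_s=\sqrt{\varepsilon+\|w_s\|^2/d}$.*

*(i) For each $s$, the field generated over $F(M)$ by all these square roots has an $F(M)$-automorphism that negates $r_s$ and fixes the others.*

*(ii) The matrices $N(w_s)N(w_{s'})^\top$ with $s'\preceq s$ are linearly independent over $F$.*

*Proof.* By (G), the entries of $M$ may be treated as indeterminates over $F$. Write $w_s=b_s+Mc_s$, where $b_s,c_s$ have entries in $F$ and $c_s\ne0$. The polynomial $r_s^2\in F[M]$ has degree two, and its minimum over real matrices is $\varepsilon$. It has no real zero, hence no linear factor, so it is irreducible.

Suppose $r_s^2$ and $r_{s'}^2$ are proportional. Their minima agree, so they are equal. Comparing quadratic and linear parts gives $c_sc_s^\top=c_{s'}c_{s'}^\top$ and $b_sc_s^\top=b_{s'}c_{s'}^\top$. Thus $w_s=\pm w_{s'}$, and Lemma A.1 forces $s=s'$.

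The $r_s^2$ are therefore pairwise nonassociate primes. No nonempty product of distinct ones is a square in $F(M)$, and Kummer theory gives (i).

For (ii), the terms with $s'\ne s$ transform by distinct nontrivial characters of these sign changes. Their coefficients must vanish in any linear relation. Taking the trace of the remaining relation gives $\sum_s\beta_s(1-\varepsilon/r_s^2)=0$ with $\beta_s\in F$. The pole at the prime $r_s^2$ forces $\beta_s=0$. ∎

### A.3 Differentials of exponentials

Let $\Omega$ be the real vector space of Kähler differentials of $\mathbb R$ over $\mathbb K(\theta)$. It is generated by symbols $\mathrm dw$, subject to additivity, the product rule, and $\mathrm dw=0$ for $w\in\mathbb K(\theta)$. For any subspace of $\Omega$, the numbers whose differentials lie in it form a relatively algebraically closed subfield of $\mathbb R$.

Define
$$\omega(z)=e^{-z}\,\mathrm d(e^z)-\mathrm dz .$$
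This map is $\mathbb Q$-linear and vanishes on $\mathbb K$. Write $\langle Z\rangle$ for the real span of $\omega(Z)$.

**Lemma A.3 (Ax).** *If $z_1,\dots,z_m$ are $\mathbb Q$-linearly independent modulo $\mathbb K$, then the $\omega(z_i)$ are $\mathbb R$-linearly independent. Consequently, for $\mathbb Q$-subspaces $Z,Z'\subseteq\mathbb R$ containing $\mathbb K$,*
$$\langle Z\rangle\cap\langle Z'\rangle=\langle Z\cap Z'\rangle.\tag{1}$$

*Proof.* We use Proposition 4 of Rosenlicht (1976): if $c_k\in\mathbb K$ are $\mathbb Q$-linearly independent and $\sum_kc_k\,\mathrm dw_k/w_k+\mathrm dw=0$ in $\Omega_{\mathbb R/\mathbb K}$, then every $w_k$ is algebraic over $\mathbb K$.

A relation in $\Omega$ lifts to $\sum_i a_i\omega(z_i)=\sum_jb_j\,\mathrm d\theta_j$ in $\Omega_{\mathbb R/\mathbb K}$. The functional $\mathrm dw\mapsto\partial_jw$ kills every $\omega(z)$, so $b_j=0$. Choose a nonzero relation of minimal support, scaled so that one coefficient is $1$.

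Let $\partial$ be an exponential derivation vanishing on $\mathbb K$. Its Lie derivative $c\,\mathrm dw\mapsto(\partial c)\,\mathrm dw+c\,\mathrm d(\partial w)$ kills every $\omega(z)$. Thus $\sum_i(\partial a_i)\omega(z_i)=0$ is a shorter relation, and it must be trivial. Hence all $a_i$ lie in $\mathbb K$.

Write $a_i=\sum_kn_{ik}c_k$, with integers $n_{ik}$ not all zero and $\mathbb Q$-independent $c_k\in\mathbb K$. Apply Rosenlicht's result to $w_k=\exp(\sum_in_{ik}z_i)$. It gives $w_k\in\mathbb K$. Every $\partial$ as above then kills $\sum_in_{ik}z_i$, so this sum lies in $\mathbb K$ for each $k$, a contradiction.

Thus $\omega$ induces an injection $\mathbb R\otimes_{\mathbb Q}(\mathbb R/\mathbb K)\to\Omega$, which gives (1). ∎

Fix a task. Let $\mathcal T$ and $\mathcal S$ be the sets of prefixes of its teacher words and student words. An *argument* is a number that the network exponentiates:

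- The scores of layer $\ell$ are arguments of *level* $2\ell-1$.
- The gate preactivations $\langle g_\nu,u(t)\rangle$ of layer $\ell$, where $g_\nu$ is a row of $G$, are arguments of level $2\ell$.

Let $A_j$ be $\mathbb K$ plus the $\mathbb Q$-span of the teacher's arguments on $\mathcal T$ of level at most $j$. Put
$$T_j=\langle A_j\rangle,\qquad T_0=0,\qquad \overline T_j=T_j/T_{j-1}.$$

Arguments of level $j+1$ are algebraic over the field generated by $\mathbb K$, $\theta$ and the exponentials of level at most $j$. Since $\mathrm d(e^z)=e^z(\omega(z)+\mathrm dz)$, induction gives
$$\mathrm dA_{j+1}\subseteq T_j .\tag{2}$$
Likewise, the teacher's logits have differentials in $T_{2L}$.

**Lemma A.4.** *For $2\le j\le2L$, the classes $[\omega(z)]$, indexed by the teacher's level-$j$ arguments, form a basis of $\overline T_j$.*

*Proof.* By Lemma A.3, it suffices to show that these arguments are $\mathbb Q$-independent modulo $A_{j-1}$.

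For gates, suppose $\sum_{t,\nu}c_{t\nu}\langle g_\nu,u(t)\rangle\in A_{j-1}$. Property (G) for $G$ gives $\sum_tc_{t\nu}u(t)=0$ for each $\nu$. The sign changes of Lemma A.2(i) give $c_{t\nu}=0$.

For scores in a layer $\ell\ge2$, suppose $\sum c_{hts}z_h(t,s)\in A_{j-1}$. Apply (G) to the query and key matrices and compare coefficients. For each $h$ and each matrix index $(\beta,\gamma)$, we get
$$\sum_{t\in\mathcal T}\sum_{s\preceq t}c_{hts}\,(R_{|t|-|s|})_{\beta\gamma}\;y(t)y(s)^\top=0 .$$
Lemma A.2(ii), applied to $x^{\ell-1}$, gives $c_{hts}R_{|t|-|s|}=0$. Hence $c_{hts}=0$. ∎

## B Proofs of the lower bounds

### B.1 The teacher's dependence on every level

Put $j_0=2\ell_0$ and $m=\sum_im_i$. For $j_0\le j<2L$, define a linear map $J_j:\overline T_{j+1}\to\overline T_j$ on the basis of Lemma A.4 by
$$J_j[\omega(z)]=[\mathrm dz].\tag{3}$$
By (2), this formula then holds for every $z\in A_{j+1}$.

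Let $J_{2L}:\mathbb R^m\to\overline T_{2L}$ send the coordinate vector of each target logit difference $\lambda$ to $[\mathrm d\lambda]$. Let $\Pi:\overline T_{j_0}\to\mathbb R^{nf}$ keep the coordinates of the gates of $t_1,\dots,t_n$.

**Proposition B.1.** *For almost every $\theta$ and every task, $\operatorname{rank}(\Pi J_{j_0}\cdots J_{2L})\ge\mu$.*

*Proof.* **Reduction to one word.** Assign the gates and logits of $t$, and the scores $z_h(t,s)$, to the word $t$. By causality, each $J_j$ maps coordinates of $t$ into coordinates of prefixes of $t$. The composite is block triangular, so its rank is at least the sum of the ranks of its diagonal blocks.

The matrix entries of $J_j$ are the derivatives $e^z\,\partial w/\partial(e^z)$, where $z$ has level $j$ and $w$ is a next-level argument or a logit difference. All other exponentials are held fixed in these derivatives. Fix $t=t_i$, evaluate all states at $t$, and define in layer $\ell$
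$$
\begin{aligned}
\Xi_\ell&=D\operatorname{diag}\bigl((Uu)\odot(Gu)\odot\sigma'(Gu)\bigr),\\
\Lambda_\ell&=\sum_hO_hV_h\sum_{s\preceq t}\alpha_h(t,s)\,\bigl(y(s)-\bar y_h\bigr)\bigl(\nabla_{y(t)}z_h(t,s)\bigr)^\top .
\end{aligned}
$$
Here $\sigma$ is the logistic function, $O_h$ is the block of $O$ for head $h$, and $\bar y_h=\sum_s\alpha_h(t,s)y(s)$.

By the chain rule, the transpose of the diagonal block for $t$ is $W_i\Psi_L$, where
$$
\Psi_{\ell_0}=N'(x^{\ell_0})\,\Xi_{\ell_0},\qquad
\Psi_\ell=N'(x^\ell)\,\Xi_\ell\,G\,N'(v)\,\Lambda_\ell\Psi_{\ell-1}.
$$

The matrix $\Xi_\ell G$ is invertible almost everywhere. For a witness, take $u\ne0$, choose $U=G$ of rank $d$ with no zero entry in $Gu$, and then choose $D$. Since $N'$ is invertible, $\Psi_{\ell_0}$ has rank $d$, and $\Psi_\ell$ has the same rank as $\Lambda_\ell\Psi_{\ell-1}$.

**Passing through attention.** Put $\rho=\min\{d,H(|t|-2)_+\}$ and assume $\rho>0$. We show by induction that $\operatorname{rank}\Psi_\ell\ge\rho$ almost everywhere. Let $b=\min\{a,|t|-2\}$, so that $Hb\ge\rho$.

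Consider the field $F'=\{w:\mathrm dw\in T_{2\ell-2}\}$. It contains $\mathbb K$, $\theta$ and the entries of $y(s)$ and $\Psi_{\ell-1}$. By Lemma A.4, the differentials of the numbers $e^{z_h(t,s)}$ in layer $\ell$ are independent modulo $T_{2\ell-2}$. Differentiating a polynomial relation of least degree shows that these numbers are algebraically independent over $F'$.

The entries of $\Lambda_\ell\Psi_{\ell-1}$ are rational functions of these numbers over $F'$. Substituting other values that keep the softmax denominators nonzero therefore cannot increase the rank. Substitute $1$ on the $b+1$ shortest prefixes, all of which are proper, and $0$ elsewhere.

Let $y_0,\dots,y_b$ be the vectors $y$ at those prefixes, with mean $\bar y$, and let $Q$ stack the $Q_h$. The substituted matrix is
$$
O\operatorname{diag}(\Gamma_1,\dots,\Gamma_H)\,Q\,\Psi_{\ell-1},\qquad
\Gamma_h=\frac1{b+1}\sum_{k=0}^bV_h(y_k-\bar y)\bigl(R_{|t|-k-1}K_hy_k\bigr)^\top .\tag{4}
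$$

Each $\Gamma_h$ has rank at least $b$ almost everywhere. To find a witness, note that $f\ge b+1$. By Lemma A.1 and the interpolation fact, the FFN of layer $\ell-1$ can set the states of these prefixes to $0,e_1,\dots,e_b$. Choose $V_he_k=e_k$ and $K_he_k=R_{|t|-k-1}^{-1}e_k$ for $1\le k\le b$. The leading $b\times b$ block of $\Gamma_h$ is then a positive multiple of the invertible matrix $I-\mathbf 1\mathbf 1^\top/(b+1)$.

Neither $\Gamma_h$ nor $\Psi_{\ell-1}$ depends on the matrices $Q,O$ of layer $\ell$. For almost every $Q,O$, the matrix in (4) therefore has rank at least $\min\{d,Hb,\operatorname{rank}\Psi_{\ell-1}\}\ge\rho$. This completes the induction.

**Readout.** The matrix $W_i$ ranges over all $m_i\times d$ matrices, and $\Psi_L$ does not depend on it. So the diagonal block has rank $\min\{m_i,\operatorname{rank}\Psi_L\}$ almost everywhere. Summing over $i$ gives at least $\mu$. ∎

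### B.2 Comparing teacher and student

Apply Lemma A.2 to the vectors $v(s)$ of layer $\ell_0$, for $s\in\mathcal S\cup\mathcal T$. Let $F_0=F(O)(r_s:s\in\mathcal S)$. Let $\mathcal L\subseteq\mathbb R$ be the $F_0$-span of $1$ and the entries of the original $G$ in that layer.

All teacher and student arguments below level $j_0$ lie in $F_0$, and so do the entries of $u(s)$ for $s\in\mathcal S$. Hence
$$\text{every student argument of level}\le j_0\text{ lies in }\mathcal L+F_0\gamma_1+\dots+F_0\gamma_{p_0},\tag{5}$$
where the $\gamma_k$ are the gate entries counted by $p_0$.

The next proposition serves both theorems.

**Proposition B.2.** *For $j_0\le j\le2L$, let $Z_j\supseteq\mathbb K$ be a $\mathbb Q$-subspace of $\mathbb R$. Put $S_j=\langle Z_j\rangle$, and let $S_j^+\supseteq S_j$ be a subspace of $\Omega$. Suppose that:*

1. *$\mathrm dZ_{j+1}\subseteq S_j^+$ for $j_0\le j<2L$;*
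2. *$\mathrm d\lambda\in S_{2L}^+$ for every target logit difference $\lambda$;*
3. *$Z_{j_0}$ lies in the sum of $\mathcal L$ and the $F_0$-span of $p_0$ real numbers.*

*Let $X_j\subseteq Y_j$ be the images of $S_j\cap T_j$ and $S_j^+\cap T_j$ in $\overline T_j$. Then*
$$\mu\le p_0+\sum_{j=j_0}^{2L}\dim(Y_j/X_j).$$

*Proof.* By (1), $X_j$ is spanned by the classes $[\omega(z)]$ with $z\in Z_j\cap A_j$. If $z\in Z_{j+1}\cap A_{j+1}$, then condition 1 and (2) give $\mathrm dz\in S_j^+\cap T_j$. By (3), $J_jX_{j+1}\subseteq Y_j$. With $X_{2L+1}=\mathbb R^m$, condition 2 gives the same inclusion for $j=2L$.

Put $\Pi_{j_0}=\Pi$ and $\Pi_{j+1}=\Pi_jJ_j$. Then
$$\dim\Pi_{j+1}X_{j+1}\le\dim\Pi_jY_j\le\dim\Pi_jX_j+\dim(Y_j/X_j).$$
Sum over $j$ and apply Proposition B.1. It remains to show that $\dim\Pi X_{j_0}\le p_0$.

We claim that the numbers $\langle g_\nu,u(t)\rangle$ with $t\in\mathcal T\setminus\mathcal S$ are $F_0$-independent modulo $\mathcal L$. By (G), a relation with coefficients $c_{t\nu}\in F_0$ would give $\sum_tc_{t\nu}u(t)\in F_0^d$ for every $\nu$. The automorphism that negates one such $r_t$ fixes $F_0$, negates $u(t)$, and fixes the other terms. Thus $c_{t\nu}=0$, proving the claim.

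For $z\in Z_{j_0}\cap A_{j_0}$, let $c(z)$ be its vector of rational coefficients on these numbers. All other terms of $z$ lie in $\mathcal L$. By the claim and condition 3, the vectors $c(z)$ have rank at most $p_0$ over $F_0$. They are rational, so they have the same rank over $\mathbb R$.

Every $t_i$ lies in $\mathcal T\setminus\mathcal S$. Hence $\Pi[\omega(z)]$ is a coordinate projection of $c(z)$, and $\dim\Pi X_{j_0}\le p_0$. ∎

### B.3 Exact matching

*Proof of Theorem 3.1(a).* Suppose $\psi$ solves the task. Let $Z_j$ be $\mathbb K$ plus the $\mathbb Q$-span of the student's arguments on $\mathcal S$ of level at most $j$. Put
$$P=\operatorname{span}_{\mathbb R}\{\mathrm d\psi_1,\dots,\mathrm d\psi_p\},\qquad S_j=\langle Z_j\rangle,\qquad S_j^+=S_j+P.$$

The student's weights have differentials in $P$. The induction that proved (2) therefore gives condition 1, and it places the differentials of the student's logits in $S_{2L}^+$. Since the logit differences match, condition 2 holds. Condition 3 is (5).

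It remains to show that each parameter is charged only once across all levels. Let $P_j=P\cap(S_j+T_j)$, an increasing sequence of subspaces of $P$. Write $\pi\in P_j$ as $\pi_S+\pi_T$, with $\pi_S\in S_j$ and $\pi_T\in T_j$. Then $\pi_T\in S_j^+\cap T_j$, and $\pi_T$ is determined modulo $S_j\cap T_j$.

Thus $\pi\mapsto[\pi_T]$ is a well-defined linear map $P_j\to Y_j/X_j$. It is onto because $S_j^+=S_j+P$. It kills $P_{j-1}$, since there we can choose $\pi_T\in T_{j-1}$. Hence
$$\sum_j\dim(Y_j/X_j)\le\sum_j(\dim P_j-\dim P_{j-1})\le p .$$
Proposition B.2 gives $\mu\le p_0+p$. ∎

### B.4 Matching in the limit

We use the field $\mathbb T$ of logarithmic-exponential series (van den Dries, Macintyre and Marker, 1997, 2001). It has the following properties:

- It is an ordered subfield of a Hahn field $\mathbb H=\mathbb R((\mathfrak M))$, where $\mathfrak M$ is an ordered multiplicative group of monomials.
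- It is a proper elementary extension of $(\mathbb R,+,\cdot,<,\exp)$.
- On infinitesimals, its exponential is given by the Taylor series.

A series is *bounded* if it contains no infinite monomial. Write $\operatorname{ct}$ for the coefficient of the monomial $1$.

*Proof of Theorem 3.2.* Suppose that for every $\eta>0$ some $\psi$ makes all requested errors smaller than $\eta$. This is a first-order statement with real parameters, so it holds in $\mathbb T$. Taking $\eta$ infinitesimal gives $\psi\in\mathbb T^p$ for which the student's requested logit differences are bounded and have the targets as constant terms. We apply Proposition B.2 to constant terms.

**A derivation on series.** Let $\widehat\Omega=\Omega\oplus(\mathbb R\otimes_{\mathbb Z}\mathfrak M)$, and write $[\mathfrak m]=1\otimes\mathfrak m$. Hahn series with coefficients in $\widehat\Omega$ form an $\mathbb H$-vector space. Define
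$$\mathrm d\Bigl(\sum c_{\mathfrak m}\mathfrak m\Bigr)=\sum\bigl(\mathrm dc_{\mathfrak m}+c_{\mathfrak m}[\mathfrak m]\bigr)\mathfrak m .$$
This is a derivation that kills $\mathbb K(\theta)$, does not enlarge supports, and commutes with Hahn sums. In particular:

- For bounded $w$, the series $\mathrm dw$ is bounded, with constant term $\mathrm d(\operatorname{ct}w)\in\Omega$.
- For infinitesimal $w$, we have $\mathrm d(e^w)=e^w\,\mathrm dw$.

The map $\delta(z)=e^{-z}\,\mathrm d(e^z)$ is $\mathbb Q$-linear on $\mathbb T$. Splitting a bounded $z$ into its constant and infinitesimal parts gives
$$\delta(z)=\mathrm dz+\omega(\operatorname{ct}z).\tag{6}$$

**The student's spaces.** Let $\widehat Z_j\subseteq\mathbb T$ be $\mathbb K$ plus the $\mathbb Q$-span of the student's arguments of level at most $j$. Let $Z_j$ consist of the constant terms of its bounded elements, and put $S_j=\langle Z_j\rangle$, which is finite-dimensional.

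Let $\mathcal N_j$ be the $\mathbb H$-span of $\mathrm d\psi_1,\dots,\mathrm d\psi_p$ and $\delta(\widehat Z_j)$. Each level is computed algebraically from the weights and the earlier exponentials. So $\mathrm d\widehat Z_{j+1}\subseteq\mathcal N_j$, and the differentials of the student's logits lie in $\mathcal N_{2L}$. By (6), $S_j\subseteq\mathcal N_j$.

Choose nested finite sets $\mathcal B_j\subseteq\widehat Z_j$ that are bases of $\widehat Z_j$ modulo its bounded elements. We claim that $\mathcal N_j$ is spanned by the $\mathrm d\psi_k$, $S_j$ and $\delta(\mathcal B_j)$. Indeed, each element of $\widehat Z_j$ is a rational combination of $\mathcal B_j$ plus a bounded $z\in\widehat Z_j$. By (6), $\delta(z)\in\mathcal N_{j-1}+S_j$, and the claim follows by induction. Thus
$$\dim_{\mathbb H}\mathcal N_j\le p+\dim S_j+|\mathcal B_j|.\tag{7}$$

**Taking constant terms.** Let $\overline{\mathcal N}_j\subseteq\widehat\Omega$ be the real vector space of constant terms of bounded elements of $\mathcal N_j$. Bounded series with $\mathbb R$-independent constant terms are $\mathbb H$-independent. To see this, divide a relation by a coefficient of largest absolute value and take constant terms. Hence (7) also bounds $\dim_{\mathbb R}\overline{\mathcal N}_j$.

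For $z\in\mathcal B_j$, let $c_z\mathfrak m_z$ be the leading term of $e^z$. Then $\delta(z)$ is bounded, with constant term $\mathrm dc_z/c_z+[\mathfrak m_z]$. A nontrivial integer combination of $\mathcal B_j$ is unbounded, so its exponential is infinite or infinitesimal. The monomials $\mathfrak m_z$ are therefore multiplicatively independent, and the vectors $[\mathfrak m_z]$ are $\mathbb R$-independent.

It follows that the projection of $\overline{\mathcal N}_j$ to $\mathbb R\otimes\mathfrak M$ has rank at least $|\mathcal B_j|$. Its kernel $S_j^+=\overline{\mathcal N}_j\cap\Omega$ contains $S_j$, and (7) gives
$$\dim(S_j^+/S_j)\le p .$$

**Conclusion.** If $w$ is bounded and $\mathrm dw\in\mathcal N_j$, then $\mathrm d(\operatorname{ct}w)\in S_j^+$. This gives conditions 1 and 2 of Proposition B.2. Statement (5) holds with $\gamma_k\in\mathbb T$, and applying the $\mathbb R$-linear map $\operatorname{ct}$ gives condition 3.

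There are $2(L-\ell_0)+1$ levels from $j_0$ to $2L$, and each has $\dim(Y_j/X_j)\le\dim(S_j^+/S_j)\le p$. Therefore $\mu\le p_0+(2(L-\ell_0)+1)p$, contrary to the hypothesis. ∎
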